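# How many outcomes must be unblinded for principal score weighting?

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal score weights can be fixed before any outcome is seen, which protects the analysis from data snooping. We ask how much of this protection must be given up to obtain a root-$n$ estimator when no principal score model is trusted. We consider a randomized experiment with one-sided noncompliance, principal ignorability, $d$ standard Normal covariates and an arbitrary principal score. The control outcome follows a Logistic model with a bounded intercept and a slope whose norm is bounded away from zero and infinity. Each arm has $n$ units, where $n$ lies between $d$ and a fixed power of $d$. The weights may depend on the outcomes of a random pilot sample of $m\sim\kappa d\log d$ further controls. As $d\to\infty$, the minimax root mean squared error of such weighting estimators of the principal causal effects is

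$$
n^{-1/2}\,d^{\,(1/2-\pi\sqrt{\kappa v_*})_+ +o(1)},
$$

where $v_*$ is the smallest average residual variance in the outcome model. The root-$n$ rate is attainable if $\kappa>1/(4\pi^2v_*)$ and unattainable if $\kappa<1/(4\pi^2v_*)$. Below this threshold, no balance check detects the misspecification responsible for the error. The same threshold gives the number of units per arm that any estimator needs for the root-$n$ rate in this model, even with all outcomes unblinded.

**Keywords:** Covariate balance; Double robustness; Minimax lower bound; Noncompliance; Pilot design; Principal ignorability.

## 1. Principal Stratification with Blinded Outcomes

Rubin (2007, 2008) argued that the design of a causal study should be completed before its outcomes are examined. Ding and Lu (2017) brought this principle to principal stratification. They estimate principal scores from the covariates, treatment and intermediate variable, and revise the score model until the covariates are balanced. Only then do they apply the weights to the outcomes. Their estimators rely on a correct principal score model, and they asked for estimators that also work when only the outcome model is correct.

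Jiang et al. (2022) supplied such estimators by fitting an outcome model. For a linear model, robustness is compatible with blinding, because balancing the covariate means removes the bias (Zhao and Percival, 2017). For a Logistic model, one can instead balance all candidate regression functions. The usual bound on the bias is then their Rademacher complexity (Hirshberg et al., 2019; Kallus, 2020), which is of order $\sqrt{d/n}$. Pilot designs offer a compromise. They unblind part of the sample, for example to fit a prognostic score, and keep the remaining outcomes hidden (Hansen, 2008; Heller et al., 2009; Aikens et al., 2020). To our knowledge, the pilot size needed for a root-$n$ weighting estimator has not been determined.

We determine this size, including its leading constant, for a Logistic outcome with standard Normal covariates and an arbitrary principal score. It is

$$
m_*=\frac{d\log d}{4\pi^2v_*},
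$$

and it does not grow with $n$ in the range we consider. A pilot with $m/d\to\infty$ already estimates the outcome regression consistently, but leaves the exponent of the error unchanged as long as $m=o(d\log d)$. We obtain matching exponents throughout the transition.

Our bounds also apply without blinding. Higher-order corrections reduce the bias of plug-in estimators in growing dimension (Robins et al., 2008; Koltchinskii and Zhilova, 2021). Celentano and Wainwright (2023) and Chen et al. (2024) treat related estimands with $d$ proportional to $n$, using models for both the outcome and the selection mechanism. We show that when the Logistic outcome model stands alone, no estimator reaches the root-$n$ rate if $n/m_*$ has a limit below one.

Several ingredients are borrowed. Stefanski (1989) observed that the poles of the Logistic function obstruct unbiased correction of Normal measurement error, and our trade-off over frequencies resembles that in deconvolution (Butucea and Comte, 2009). The lower bound uses a mixture of alternatives (Ingster and Suslina, 2003) that oscillate in a hidden direction (Diakonikolas et al., 2017; Song et al., 2021). It expands the likelihood ratio as in the low-degree method (Kunisky et al., 2019). The new difficulty is that the blinded outcomes reveal the hidden direction, so the full data distributions need not be close. We use the linearity of the estimator together with a complex shift of the pilot posterior.

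Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 combines them, and Section 6 discusses their scope. All proofs are in the supplementary material.

## 2. Potential Outcomes and Pilot Designs

Let $Z$ be the treatment, $X\in\mathbb R^d$ the covariates, and $S(z)$ and $Y(z)$ the binary potential values of the intermediate variable and the outcome. The principal stratum is $U=\{S(1),S(0)\}$.

**Assumption 1 (Randomization).** Units are drawn independently from one population. Independently of their covariates and potential values, $n$ are assigned to treatment, $n$ to a blinded control group, and $m$ to a pilot control group.

**Assumption 2 (Strong Monotonicity).** $S(0)=0$.

**Assumption 3 (Principal Ignorability).** $Y(0)$ and $U$ are independent given $X$.

There are two strata, the compliers $s\bar s$ and the never-takers $\bar s\bar s$. The principal causal effects are $ACE_u=E\{Y(1)-Y(0)\mid U=u\}$. Write $e(X)=\Pr(U=s\bar s\mid X)$ for the principal score and $\mu(X)=E\{Y(0)\mid X\}$. By Proposition 1 of Ding and Lu (2017),

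$$
ACE_{s\bar s}=\frac{E(SY\mid Z=1)-\theta}{E\{e(X)\}},\qquad \theta=E\{e(X)\mu(X)\}. \tag{1}
$$

Replacing $(S,e)$ by $(1-S,1-e)$ gives $ACE_{\bar s\bar s}$.

Let $g(z)=1/(1+\exp(-z))$, and fix constants $a_0\ge0$ and $0<r_0<r_1$.

**Assumption 4 (Logistic outcome).** $X\sim N(0,I_d)$ and $\mu(x)=g(\alpha+\beta^\top x)$, where the unknown coefficients satisfy $(\alpha,\|\beta\|)\in\Theta=[-a_0,a_0]\times[r_0,r_1]$.

Let $\mathcal P$ contain all laws satisfying Assumptions 1–4 with $1/4\le E\{e(X)\}\le3/4$. The principal score and the distribution of $Y(1)$ are otherwise unrestricted. With $N\sim N(0,1)$, define

$$
v(\alpha,r)=E\{g'(\alpha+rN)\},\qquad v_*=\min_\Theta v,\qquad \kappa_*=\frac1{4\pi^2v_*}.
$$

Thus $v(\alpha,\|\beta\|)=E[\operatorname{var}\{Y(0)\mid X\}]$.

The *design data* $D$ consist of $(X,Z,S)$ for all units, the $m$ pilot outcomes, and any external randomization. A *pilot-assisted weighting estimator* has the form

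$$
\widehat{ACE}_u=a(D)+\sum_{i\notin\text{pilot}}w_i(D)Y_i, \tag{2}
$$

where $a$ and the $w_i$ are arbitrary real measurable functions.

**Example 1 (Outcome-free weighting).** Principal score weighting has the form (2) with $m=0$, after any number of rounds of balance checking. So does Ding and Lu's covariate-adjusted estimator, because weighted least squares is linear in the outcomes.

**Example 2 (Prognostic scores).** One may fit any outcome model to the pilot and then match on it, balance it, or insert it into a doubly robust formula. All these estimators have the form (2).

Define

$$
R_u=\inf\ \sup_{\mathcal P}\ \{E(\widehat{ACE}_u-ACE_u)^2\}^{1/2},
$$

where the infimum is over estimators of the form (2). For fixed $\gamma\ge1$ and $\kappa\in[0,\infty)$, we consider sequences with

$$
d\to\infty,\qquad d\le n\le d^\gamma,\qquad \frac{m}{d\log d}\to\kappa. \tag{3}
$$

## 3. Limits of Weighting and Balance Checking

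**Proposition 1.** Under Assumptions 1–4 and (3), for either stratum $u$,

$$
\liminf\sqrt n\,R_u>0,\qquad \sqrt n\,R_u\ge d^{\,1/2-\pi\sqrt{\kappa v_*}-o(1)}.
$$

These bounds remain true if $a$ and the $w_i$ may also depend on all treated outcomes.

The proof compares the constant principal score $1/2$ with

$$
e(x)=\tfrac12\left[1+\delta\cos\{\omega(\alpha+\beta^\top x)+\phi\}\right], \tag{4}
$$

where $\omega$ is of order $\log d$ and $\delta$ is slightly smaller than $\sqrt{d/n}$. This score depends only on the prognostic index. Its departure from $1/2$ tends to zero uniformly, as does each of its derivatives. The design data cannot detect it.

**Corollary 1.** Suppose (3) holds with $0<\kappa<\kappa_*$, and let $\epsilon>0$. There are a prior on $\beta$ and laws $P_{0,\beta},P_{1,\beta}\in\mathcal P$, with principal scores $1/2$ and (4), that have the following properties.

1. For large $d$, their values of $ACE_u$ differ by at least $n^{-1/2}d^{\,1/2-\pi\sqrt{\kappa v_*}-\epsilon}$.
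2. The total variation distance between the two prior-averaged laws of $D$ tends to zero.

Every balance check therefore has asymptotically the same average rejection probability in the two cases. This includes checks on functions of $X$ that were chosen using the pilot outcomes.

## 4. A Model-Assisted Estimator Attaining the Limit

We split the Logistic function by frequency. A classical Fourier integral gives $g=g_\infty$, where

$$
g_T(z)=\frac12+\int_0^T\frac{\sin(\omega z)}{\sinh(\pi\omega)}\,d\omega. \tag{5}
$$

The following heuristic explains the threshold. The pilot estimates a new unit's index $\alpha+\beta^\top X$ with error variance about $\lambda=d/(mv_*)$. Frequency $\omega$ has amplitude about $\exp(-\pi\omega)$. Correcting it for the error in the index multiplies its standard error by $\exp(\lambda\omega^2/2)$, whereas balancing it for all $\beta$ costs a factor $\sqrt d$. The two costs agree at $T\approx\sqrt{\kappa v_*}\log d$, where the error is $n^{-1/2}d^{1/2-\pi\sqrt{\kappa v_*}}$.

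We therefore balance the high frequencies and model the low ones. Split the treated units into halves $I_1$ and $I_2$, and let

$$
\mathcal H=\{x\mapsto(g-g_T)(\alpha+\beta^\top x):(\alpha,\|\beta\|)\in\Theta\}.
$$

Choose $\hat e:\mathbb R^d\to[0,1]$ to minimize, to within $1/n$, the imbalance

$$
\sup_{h\in\mathcal H}\Big|\frac1{|I_1|}\sum_{i\in I_1}S_ih(X_i)-E_X\{\hat e(X)h(X)\}\Big|. \tag{6}
$$

Selecting $\hat e$ from a countable $L^2$-dense family makes this choice measurable. Estimate $\theta$ by

$$
\hat\theta=\frac1n\sum_{\text{blinded controls}}\hat e(X_i)Y_i+\frac1{|I_2|}\sum_{i\in I_2}\{S_i-\hat e(X_i)\}\hat\mu(X_i). \tag{7}
$$

Here $\hat\mu$ estimates $\mu_T(x)=g_T(\alpha+\beta^\top x)$. Section A.2 constructs it from high-order U-statistics of the pilot, whose sampling errors are cancelled to a fixed order by linear statistics of the blinded outcomes.

Finally, substitute $\hat\theta$ and the treated sample means into (1), truncating the denominator to $[1/4,3/4]$. For never-takers, use $1-S$ in place of $S$. The resulting estimator has the form (2).

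**Proposition 2.** Under Assumptions 1–4 and (3), for either stratum $u$,

$$
\sqrt n\,R_u\le d^{\,(1/2-\pi\sqrt{\kappa v_*})_+ +o(1)}.
$$

If $\kappa>\kappa_*$, then $R_u=O(n^{-1/2})$.

## 5. The Number of Outcomes Required

Propositions 1 and 2 together give our main result.

**Corollary 2.** Under Assumptions 1–4 and (3),

$$
R_u=n^{-1/2}d^{\,(1/2-\pi\sqrt{\kappa v_*})_+ +o(1)}.
$$

If $\kappa>\kappa_*$, then $R_u\asymp n^{-1/2}$. If $\kappa<\kappa_*$, then $\sqrt n\,R_u$ grows as a power of $d$.

For example, let $n=d^3$. With $m=m_*/4$, the minimax mean squared error is $d^{1/2+o(1)}/n$. With $m=1.01\,m_*$, it is of order $1/n$, although only a vanishing fraction of the outcomes has been unblinded.

**Corollary 3.** Under Assumptions 1–4, consider an experiment with $n$ units per arm, no pilot and no blinding. Suppose $d\to\infty$ and $n/(d\log d)\to\kappa\in[0,\infty)$. The minimax root mean squared error over *all* estimators of $ACE_u$ is

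$$
d^{-\min\{1/2,\ \pi\sqrt{\kappa v_*}\}+o(1)}.
$$

It is of order $n^{-1/2}$ if $\kappa>\kappa_*$.

Corollary 3 limits how far double robustness can be taken. When $d$ is proportional to $n$, no estimator converges at a polynomial rate uniformly over $\mathcal P$, even though the outcome model is correct and the covariate distribution is known.

## 6. Discussion

The lower bounds extend to every model containing $\mathcal P$, including models with an unknown covariate distribution or with Monotonicity in place of Strong Monotonicity. The upper bound is specific to $\mathcal P$. It uses the known Normal distribution and the known set $\Theta$, and it permits negative weights. We make no claim about its computational cost or semiparametric efficiency.

The pilot is a random sample, and selecting its units adaptively might change the constant. At $\kappa=\kappa_*$ we determine the exponent, but not whether $\sqrt n\,R_u$ stays bounded. Finally, the proofs need $m/d$ to be large, so $m_*$ should not be read as a sample size formula for moderate $d$.

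## References

Aikens, R. C., Greaves, D. and Baiocchi, M. (2020). A pilot design for observational studies: using abundant data thoughtfully. *Statistics in Medicine*, 39.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv preprint.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv preprint.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *Journal of the Royal Statistical Society B*, 79.

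Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika*, 95.

Heller, R., Rosenbaum, P. R. and Small, D. S. (2009). Split samples and design sensitivity in observational studies. *Journal of the American Statistical Association*, 104.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *Journal of the Royal Statistical Society B*, 84.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57.

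Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv preprint.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Rubin, D. B. (2007). The design versus the analysis of observational studies for causal effects: parallels with the design of randomized trials. *Statistics in Medicine*, 26.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics*, 2.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18.

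Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference*, 5.

---

# Supplementary material

Section A.1 proves the lower bounds, Section A.2 proves the upper bound, and Section A.3 proves Corollary 3.

Write $\ell=\log d$ and fix $\eta\in(0,1/4)$. Positive constants $c$ and $C$ depend only on $(\Theta,\gamma,\kappa,\eta)$, and inequalities are asserted for large $d$. We assume $\kappa>0$ unless stated otherwise, so that $m/d\to\infty$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\mathrm i$ for the imaginary unit. We use the standard concentration inequalities for the sphere, sub-Gaussian and sub-exponential sums, and Gaussian matrices (Vershynin, 2018).

## A.1. Proofs of the Lower Bounds

Fix $|\alpha|\le a_0$ and $r\in(r_0,r_1)$ with $v(\alpha,r)<(1+\eta)v_*$. Set

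$$
Q=(1+3\eta)mv_*,\qquad \omega=\frac{\{(1+\eta)Q\ell/d\}^{1/2}}{1-\eta},\qquad \delta^2=\frac{d^{1-2\eta}}n .
$$

Let $f_\beta(x)=\cos\{\omega(\alpha+\beta^\top x)+\phi\}$. For $\sigma\in\{0,1\}$, let $P_{\sigma,\beta}$ satisfy Assumptions 1–3 with standard Normal covariates and

$$
Y(1)=0,\qquad \mu(x)=g(\alpha+\beta^\top x),\qquad e=(1+\sigma\delta f_\beta)/2.
$$

Denote its value of $ACE_u$ by $\tau_\sigma(\beta)$.

**Lemma A.1.** There are a phase $\phi$ and a fixed open interval $I\ni r$ such that the following hold whenever $\|\beta\|\in I$. Both laws belong to $\mathcal P$, and $v(\alpha,\|\beta\|)\le(1+\eta)v_*$. The sign of $\tau_0(\beta)-\tau_1(\beta)$ depends only on $u$, and its absolute value is at least $c\delta e^{-\pi\omega}$.

*Proof.* The first claims follow from $\delta\to0$ and continuity. Let $q$ be the Normal density of $W=\alpha+\beta^\top X$, extended to an entire function. Moving the line of integration to $\operatorname{Im}z=2\pi$ crosses one pole of $g$, at $\mathrm i\pi$, with residue one. Hence, uniformly over $\|\beta\|\in[r_0,r_1]$,

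$$
E\{e^{\mathrm i\omega W}g(W)\}=2\pi\mathrm i\,q(\mathrm i\pi)e^{-\pi\omega}+O(e^{-2\pi\omega}),\qquad |Ee^{\mathrm i\omega W}|\le e^{-\omega^2r_0^2/2}.
$$

Choose $\phi$ so that $\mathrm ie^{\mathrm i\phi}q(\mathrm i\pi)>0$ when $\|\beta\|=r$. For a sufficiently short $I$, we obtain $\operatorname{cov}(f_\beta,\mu)\ge ce^{-\pi\omega}$. For compliers,

$$
\tau_0-\tau_1=\frac{\delta\operatorname{cov}(f_\beta,\mu)}{1+\delta Ef_\beta}.
$$

For never-takers, replace $\delta$ by $-\delta$. ∎

Give $\beta$ the prior $N(0,r^2I_d/d)$, so that $\Pr(\|\beta\|\notin I)\le e^{-cd}$. Let $E_\sigma$ denote expectation over this prior and $P_{\sigma,\beta}$. Norms in this section refer to $E_0$.

For treated units, put $\chi_i=2S_i-1$. Let $\Omega$ denote the design data other than these signs. Under $E_0$, the signs are independent, uniform, and independent of $(\Omega,\beta)$. The conditional mean of (2) given $(D,\beta)$ is

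$$
V(\beta)=a+\sum_{\text{blinded controls}}w_i\,g(\alpha+\beta^\top X_i). \tag{A.1}
$$

The next lemma shows that such functions are almost orthogonal to the oscillations in the likelihood ratio.

**Lemma A.2.** Let $A$ be a fixed set of $j$ treated units, where $1\le j\le d^{1-\eta}$. Let $\xi=\omega\sum_{i\in A}\pm X_i$ for fixed signs. If $a$ and $w$ in (A.1) are bounded functions of $\Omega$, then

$$
|E_0\{V(\beta)e^{\mathrm i\xi^\top\beta}\}|\le d^{-j/2}\big\{\|V(\beta)\|_2+n^{-2}(E_0\|w\|^2)^{1/2}\big\}.
$$

This holds for all large $d$, uniformly over $A$, the signs, $a$ and $w$.

*Proof. Step 1: choice of a direction.* Let $\mathcal Y$ be the set of unit vectors $y$ such that $|y^\top X_i|\le\ell$ for all $m+n$ controls. With probability at least $1-e^{-cd}$, all these covariates have norm at most $2\sqrt d$. The spherical measure of $\mathcal Y$ is then at least $1-2(m+n)e^{-\ell^2/8}\ge1/2$.

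The vector $\xi\sim N(0,j\omega^2I_d)$ is independent of the controls and of $\beta$. Let $y$ be a measurably chosen point of $\mathcal Y$ nearest to $\bar\xi=\xi/\|\xi\|$. Fix a sufficiently small $\eta'\le\eta/2$. By concentration on the sphere and of $\|\xi\|$, there is an $\Omega$-measurable event $G$, of probability at least $1-e^{-cd}$, on which

$$
y\in\mathcal Y,\qquad\|y-\bar\xi\|\le\eta',\qquad \xi^\top y\ge(1-\eta)\omega\sqrt{jd}.
$$

The complement of $G$ contributes at most $e^{-cd/2}\|V\|_2\le\frac12d^{-j/2}\|V\|_2$.

*Step 2: a complex shift.* Write $z_i=\alpha+\beta^\top X_i$. The density of $\beta$ given $\Omega$ is

$$
p(\beta)\propto\exp\Big(-\frac{d\,\beta^\top\beta}{2r^2}\Big)\prod_{\text{pilot}}\frac{e^{Y_iz_i}}{1+e^{z_i}}.
$$

Set $s=\{(1+\eta)j\ell/Q\}^{1/2}$. Then $s\le Cd^{-\eta/2}$, and $s\,\xi^\top y\ge s^2Q$ on $G$.

On $G$, the functions $V(\beta+zy)$ and $p(\beta+zy)$ are analytic for $|\operatorname{Im}z|\le s$, because $s\ell\to0$. The first is bounded and the second has Gaussian decay. Cauchy's theorem on each line parallel to $y$ gives

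$$
E_0\{V(\beta)e^{\mathrm i\xi^\top\beta}\mid\Omega\}=e^{-s\xi^\top y}E_0\{V(\beta+\mathrm isy)e^{\mathrm i\xi^\top\beta}\Lambda\mid\Omega\},\qquad \Lambda=\frac{p(\beta+\mathrm isy)}{p(\beta)}.
$$

For real $z$ and $t$,

$$
\frac{|1+e^{z+\mathrm it}|^2}{(1+e^z)^2}=1-2g'(z)(1-\cos t)\ge1-g'(z)t^2.
$$

With $J=\sum_{\text{pilot}}g'(z_i)X_iX_i^\top$, it follows that

$$
\log|\Lambda|\le\frac{s^2}2\Big[\frac d{r^2}+\{1+o(1)\}\,y^\top Jy\Big].
$$

Given $(\beta,\xi)$, the quantity $\bar\xi^\top J\bar\xi$ is a sum of $m$ independent sub-exponential variables. Each has mean at most $v(\alpha,\|\beta\|)+(\bar\xi^\top\beta)^2/(4\|\beta\|^2)$. Outside an event of probability $e^{-cd}$, we therefore have

$$
\bar\xi^\top J\bar\xi\le(1+3\eta/2)mv_*,\qquad \|J\|\le\tfrac14\Big\|\sum_{\text{pilot}}X_iX_i^\top\Big\|\le m.
$$

For small $\eta'$, these inequalities imply $y^\top Jy\le(1+2\eta)mv_*$ on $G$, and hence $\log|\Lambda|\le s^2Q/2$.

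Everywhere on $G$, we also have $\log|\Lambda|\le s^2m\ell^2\le Cj\ell^3=o(d)$. Thus $E_0(|\Lambda|^21_G)\le2e^{s^2Q}$. The Cauchy–Schwarz inequality yields

$$
|E_0\{V(\beta)e^{\mathrm i\xi^\top\beta}1_G\}|\le\sqrt2\,d^{-(1+\eta)j/2}\,\|V(\beta+\mathrm isy)1_G\|_2. \tag{A.2}
$$

*Step 3: return to real parameters.* We work on $G$. Let $P$ be the Taylor polynomial of degree $L$ of $z\mapsto V(\beta+zy)$ at zero. Since $|g|\le1$ on the strip $|\operatorname{Im}z|\le1$, Cauchy's estimates give, for $|z|\le s$,

$$
|V(\beta+zy)-P(z)|\le2\sqrt n\,\|w\|(s\ell)^{L+1}\le n^{-2}\|w\|.
$$

The last inequality holds for a fixed $L$ depending only on $\gamma$ and $\eta$.

Put $h=1/(\ell\sqrt m)\le s$. Equivalence of norms on polynomials of degree $L$ gives

$$
|P(\mathrm is)|^2\le C(s/h)^{2L}h^{-1}\int P(t)^2\,dt,
$$

where the integral may be taken over either $[0,h]$ or $[-h,0]$.

The second derivative of $t\mapsto\log p(\beta+ty)$ is at least $-m\ell^2=-h^{-2}$. Choose the interval on which the linear term of this function is nonnegative. On that interval, $p(\beta+ty)\ge e^{-1/2}p(\beta)$. Therefore

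$$
p(\beta)|V(\beta+\mathrm isy)|^2\le C(s/h)^{2L}\Big\{\frac1h\int_{-h}^hV(\beta+ty)^2p(\beta+ty)\,dt+n^{-4}\|w\|^2p(\beta)\Big\}.
$$

Integrate over $\beta$ and then over $\Omega$. Since $(s/h)^2\le Cj\ell^3$,

$$
\|V(\beta+\mathrm isy)1_G\|_2\le C(j\ell^3)^{L/2}\big\{\|V\|_2+n^{-2}(E_0\|w\|^2)^{1/2}\big\}.
$$

For large $d$, we have $C(j\ell^3)^{L/2}\le d^{\eta j/2}/4$ for every $j\ge1$. Substitution into (A.2) completes the proof. ∎

**Lemma A.3.** If $a$ and $w$ in (A.1) are bounded functions of $D$, then

$$
|E_1V-E_0V|\le o(1)\big\{\|V-\tau_0(\beta)\|_2+n^{-2}(E_0\|w\|^2)^{1/2}\big\},
$$

where the $o(1)$ term does not depend on $a$ or $w$.

*Proof.* Expand $V=\sum_AV_A\prod_{i\in A}\chi_i$ over subsets of the treated units. Each $V_A$ has the form (A.1), with coefficients $(a_A,w_A)$ depending only on $\Omega$. Parseval's identity gives

$$
\sum_{A\ne\emptyset}\|V_A\|_2^2\le\|V-\tau_0(\beta)\|_2^2,\qquad \sum_AE_0\|w_A\|^2=E_0\|w\|^2.
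$$

Given $\beta$, the likelihood ratio is $\prod_i\{1+\delta\chi_if_\beta(X_i)\}$. Hence

$$
E_1V-E_0V=\sum_{A\ne\emptyset}\delta^{|A|}E_0\Big\{V_A\prod_{i\in A}f_\beta(X_i)\Big\}.
$$

Each product of cosines is an average of terms $e^{\mathrm i\xi^\top\beta}$ multiplied by constants of modulus one. Apply Lemma A.2 when $|A|\le d^{1-\eta}$, and bound the expectation by $\|V_A\|_2$ otherwise. By the Cauchy–Schwarz inequality over $A$, the lemma holds with a factor whose square is at most

$$
\sum_{1\le j\le d^{1-\eta}}\binom nj\delta^{2j}d^{-j}+\sum_{j>d^{1-\eta}}\binom nj\delta^{2j}\le\sum_{j\ge1}d^{-2\eta j}+\sum_{j\ge1}(ed^{-\eta})^j\to0.\qquad∎
$$

*Proof of Proposition 1.* Take $Y(1)$ independent of everything else, and compare the success probabilities $1/2$ and $1/2+cn^{-1/2}$. The two-point method shows that every estimator has maximal root mean squared error $R\ge cn^{-1/2}$.

Now restrict attention to the laws $P_{\sigma,\beta}$, under which the treated outcomes carry no information. Replace the estimator by zero whenever $\|w\|^2>n$ or $|a|>n+2$. We check that this changes the risk little when $\|\beta\|\in I$.

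With probability at least $1-n^{-4}$, every blinded control has $g'(z_i)\ge1/n$. On this event, $\|w\|^2>n$ forces a conditional variance of at least one. If instead $\|w\|^2\le n$ and $|a|>n+2$, the error is at least one. Since $|\tau_\sigma|\le1$, the modified estimator has mean squared error at most $R^2+n^{-4}$.

The modified estimator satisfies $|V|\le2n+2$, so the event $\|\beta\|\notin I$ has an exponentially small effect. Thus

$$
E_\sigma\{V-\tau_\sigma(\beta)\}^2\le2R^2\qquad(\sigma=0,1).
$$

Lemmas A.1 and A.3 now give

$$
c\delta e^{-\pi\omega}\le CR+|E_1V-E_0V|\le CR.
$$

Finally, $\sqrt n\,\delta=d^{1/2-\eta}$ and

$$
\omega/\ell\to\frac{\{(1+\eta)(1+3\eta)\kappa v_*\}^{1/2}}{1-\eta}.
$$

Letting $\eta\downarrow0$ proves the claim for $\kappa>0$. The case $\kappa=0$ follows because enlarging the pilot cannot increase $R_u$. ∎

*Proof of Corollary 1.* Lemma A.1 gives the separation for small $\eta$. Apply Lemma A.3 with $w=0$ and $a$ equal to the indicator of any event determined by $D$. The total variation distance tends to zero, and it still does so after conditioning the prior on $\|\beta\|\in I$. ∎

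## A.2. Proof of the Upper Bound

In this section $(\alpha,\beta)$ denotes the true parameter and $r=\|\beta\|$. All bounds are uniform over $\mathcal P$. Set

$$
K=\lfloor\log n/\log d\rfloor,\qquad k_0=\lceil\ell^3\rceil,\qquad\lambda=\frac{(1+3\eta)d}{mv_*},\qquad T=\sqrt{\ell/\lambda}.
$$

Then $K\le\gamma$, $d^K\le n\le m^{K+1}$ and $T\le C\ell$.

For tensors, $\langle A,B\rangle$ is the sum of entrywise products, $\|A\|$ is the Frobenius norm, $A[B]$ is contraction, and $\operatorname{Sym}$ is symmetrization. For functions, put $\langle h_1,h_2\rangle_X=E_X\{h_1(X)h_2(X)\}$ and $\|h\|_X^2=E_X|h(X)|^2$.

The symmetric Hermite tensors $H_k$ are defined by

$$
e^{u^\top x-u^\top u/2}=\sum_{k\ge0}\frac{\langle H_k(x),u^{\otimes k}\rangle}{\sqrt{k!}}.
$$

Every square integrable $h$ has an expansion $\sum_k\langle H_k,A_k\rangle$ with symmetric $A_k$, and $\|h\|_X^2=\sum_k\|A_k\|^2$.

We use the first $\lfloor\eta m\rfloor$ pilot units for preliminary estimates.

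**Lemma A.4.** These units yield $(\hat\alpha,\hat r)\in\Theta$ and vectors $\tilde\beta$ and $y$ of norm at most $C$, such that

$$
\Delta=|\hat\alpha-\alpha|+|\hat r^2-r^2|+|y^\top\beta-1|
$$

satisfies $E\Delta^{2K+2}\le C/n$. For any fixed $\eta'>0$, the event

$$
\mathcal E=\{\Delta\le m^{-1/4},\ \|\tilde\beta-\beta\|\le\eta'\}
$$

has probability at least $1-e^{-c\sqrt m}$.

*Proof.* For controls, Gaussian integration by parts gives $b=E(XY)=v(\alpha,r)\beta$, with $c\le\|b\|<1/2$. The map $(\alpha,r)\mapsto(EY,\|b\|)$ is the gradient of $E\log(1+e^{\alpha+rN})$, which is strongly convex on $\Theta$. Thus $(\alpha,r)$ is a Lipschitz function of $(EY,\|b\|^2)$.

Let $\hat b_1$ and $\hat b_2$ be the means of $XY$ over two halves of these units, projected onto the unit ball. The vector $XY$ is sub-Gaussian and $d/m\to0$. Except with probability $e^{-cm}$, both means are therefore within any given fixed distance of $b$, and the projections are inactive.

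Use the identity

$$
\hat b_1^\top\hat b_2-\|b\|^2=(\hat b_1-b)^\top\hat b_2+b^\top(\hat b_2-b)
$$

and condition on $\hat b_2$ in the first term. The errors of $\bar Y$, $\hat b_1^\top\hat b_2$ and $\hat b_1^\top\beta$ each exceed $t$ with probability at most $Ce^{-cmt^2}+e^{-cm}$.

Choose $(\hat\alpha,\hat r)\in\Theta$ whose value of $(EY,\|b\|^2)$ is nearest to $(\bar Y,\hat b_1^\top\hat b_2)$. Put

$$
\hat v=v(\hat\alpha,\hat r),\qquad\tilde\beta=\hat b_1/\hat v,\qquad y=\tilde\beta/\hat r^2.
$$

Then $\Delta$ is bounded and has a tail bound of the same form. The claims follow, using $m^{K+1}\ge n$. ∎

Until the last paragraph of the proof of Lemma A.7, we condition on these units. For each of the remaining $m_1\ge(1-\eta)m$ pilot units, define

$$
\psi_i=\hat v^{-1}\big[X_i\{Y_i-g(\hat\alpha+\tilde\beta^\top X_i)\}+E_X\{Xg(\hat\alpha+\tilde\beta^\top X)\}\big].
$$

Let $U_k$ be the average of $\psi_{i_1}\otimes\cdots\otimes\psi_{i_k}$ over distinct indices, with $U_0=1$. Define numbers $c_{kl}$ by the polynomial identity

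$$
\sum_{l\le K\wedge k}c_{kl}\,b^lu^{k-l}=\sum_{j\le K\wedge k}\binom kj(b-u)^ju^{k-j}.
$$

They satisfy $|c_{kl}|\le C(1+k)^K$. Below, $\lesssim$ hides a factor $C\{(1+k)(1+|\omega|)\}^C$, omitting either variable when it is absent.

**Lemma A.5.** Let $l\le k\le k_0$, and let $A$ be a symmetric tensor of order $k$. On $\mathcal E$, for small enough $\eta'$,

$$
E\|U_k\|^2\le C(r^2+\lambda)^k,\qquad E\|A[U_{k-l}]\|^2\le Cr^{2(k-l)}\|A\|^2,
$$

and

$$
\Big\|\Big\langle A,\ \beta^{\otimes k}-\sum_{l\le K\wedge k}c_{kl}\,\beta^{\otimes l}\otimes U_{k-l}\Big\rangle\Big\|_2\lesssim r^k(\Delta+m^{-1/2})^{K+1}\|A\|.
$$

Outside $\mathcal E$, we have $E\|U_k\|^2\le C^k$.

*Proof.* The mean of $\psi_i$ is $\bar\beta=\{v(\alpha,r)/\hat v\}\beta$, so $\|\bar\beta-\beta\|\le C\Delta$. Its covariance $\Sigma$ has operator norm at most $C$. The residual $Y-g(\hat\alpha+\tilde\beta^\top X)$ is independent of the components of $X$ orthogonal to $\beta$ and $\tilde\beta$. Hence

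$$
\operatorname{tr}\Sigma\le\hat v^{-2}\big[2+d\{v(\alpha,r)+(\hat\alpha-\alpha)^2+\|\tilde\beta-\beta\|^2\}\big].
$$

This is at most $(1+\eta)d/v_*$ on $\mathcal E$, and is always at most $Cd$.

Put $\xi_i=\psi_i-\bar\beta$. For a symmetric tensor $B$ of order $p$,

$$
\|\operatorname{Sym}(B\otimes\xi)\|^2=\frac{\|B\|^2\|\xi\|^2+p\|B[\xi]\|^2}{p+1}.
$$

Applying this identity $j$ times gives

$$
E\|\operatorname{Sym}(\bar\beta^{\otimes(k-j)}\otimes\xi_1\otimes\cdots\otimes\xi_j)\|^2\le\|\bar\beta\|^{2(k-j)}(\operatorname{tr}\Sigma+Ck)^j\frac{(k-j)!}{k!}.
$$

By the Hoeffding decomposition, $E\|U_k\|^2$ is the sum over $j$ of the left side multiplied by $\binom kj^2/\binom{m_1}j$. Therefore

$$
E\|U_k\|^2\le\Big(\|\bar\beta\|^2+\frac{\operatorname{tr}\Sigma+Ck}{m_1-k}\Big)^k.
$$

On $\mathcal E$, the fraction is at most $\lambda$ and $k\Delta\le1$. This proves both bounds on $E\|U_k\|^2$.

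Let $U_j^b$ be the U-statistic formed from $\psi_i-b$. The linear map that replaces each $u^{\otimes j}$ in a polynomial by $U_j$ replaces $(u-b)^{\otimes j}$ by $U_j^b$. For symmetric $B$ of order $j\le k$, degeneracy gives

$$
E\langle B,U_j^{\bar\beta}\rangle^2\le C^j\|B\|^2\Big/\binom{m_1}j\le(Ck/m)^j\|B\|^2.
$$

With $\rho=C(\Delta+\sqrt{k/m})$, binomial expansion yields

$$
\|\langle B,U_j^\beta\rangle\|_2\le\rho^j\|B\|,\qquad\|\langle B,U_j\rangle\|_2\le(r+\rho)^j\|B\|. \tag{A.3}
$$

On $\mathcal E$ we have $k\rho\le1$, so $(r+\rho)^j\le Cr^j$. Applying (A.3) to the slices of $A$ proves the bound on $A[U_{k-l}]$.

The remaining difference vanishes for $k\le K$. For $k>K$, Taylor's formula, with products understood as symmetric tensor products, gives

$$
\beta^k-\sum_lc_{kl}\beta^lu^{k-l}=(K+1)\binom k{K+1}\int_0^1t^K(\beta-u)^{K+1}\{\beta+t(u-\beta)\}^{k-K-1}dt.
$$

Expand in powers of $u-\beta$ and apply (A.3). The required norm is at most $\binom k{K+1}\rho^{K+1}(r+\rho)^{k-K-1}\|A\|$, which proves the claim because $r\ge r_0$. ∎

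Let $\Gamma$ run from $-T$ to $T$ along the real axis, except for a semicircle of radius $1/2$ below the origin. Equation (5) becomes

$$
g_T(z)=\int_\Gamma\frac{e^{\mathrm i\omega z}}{2\mathrm i\sinh(\pi\omega)}\,d\omega. \tag{A.4}
$$

For $\omega\in\Gamma$, define

$$
\hat\zeta=e^{\mathrm i\omega\hat\alpha-\omega^2\hat r^2/2},\qquad\zeta=e^{\mathrm i\omega(\alpha-\hat\alpha)-\omega^2(r^2-\hat r^2)/2}.
$$

Then

$$
F_\omega(x):=e^{\mathrm i\omega(\alpha+\beta^\top x)}=\hat\zeta\sum_{k\ge0}\frac{(\mathrm i\omega)^k}{\sqrt{k!}}\langle H_k(x),\zeta\beta^{\otimes k}\rangle. \tag{A.5}
$$

The next lemma estimates the first few tensors in (A.5) linearly.

**Lemma A.6.** For $l\le K$ and $\omega\in\Gamma$, there is a tensor $M_l$ that is linear in the blinded control outcomes, with coefficients depending only on their covariates and the preliminary estimates. It satisfies $E\|M_l\|^2\lesssim1$. On $\mathcal E$, for every tensor $B$ of order $l$,

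$$
\|\langle B,M_l-\zeta\beta^{\otimes l}\rangle\|_2\lesssim(n^{-1/2}+\Delta^{K+1})\|B\|.
$$

*Proof.* Put $G_q(\alpha,\varrho)=E\{g^{(q)}(\alpha+\sqrt\varrho N)\}$, so that $\partial_\alpha G_q=G_{q+1}$ and $\partial_\varrho G_q=G_{q+2}/2$. Define

$$
M_{l,p}=\frac{\sqrt{(l+p)!}}n\sum_{\text{blinded controls}}Y_i\,H_{l+p}(X_i)[y^{\otimes p}].
$$

Gaussian integration by parts and the Hermite isometry give, for bounded $p$,

$$
EM_{l,p}=G_{l+p}(\alpha,r^2)(y^\top\beta)^p\beta^{\otimes l},\qquad\operatorname{var}\langle B,M_{l,p}\rangle\le C\|B\|^2/n. \tag{A.6}
$$

In particular, $E\|M_{l,p}\|^2\le C(1+d^l/n)\le C$.

Write $(p)_j=p(p-1)\cdots(p-j+1)$. We claim that the sequences

$$
p\mapsto(p)_j\,G_{l+p+q}(\hat\alpha,\hat r^2),\qquad0\le j\le K,\quad0\le q\le2K,
$$

are linearly independent. Suppose they satisfy a nontrivial relation with coefficients $b_{jq}$. Let $\mathcal S$ denote convolution with $N(0,\hat r^2)$. Comparing Taylor coefficients shows that the operator $\sum b_{jq}z^j\partial^{l+j+q}$ annihilates the entire function $\mathcal S\{g(\hat\alpha+\cdot)\}$.

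We have $z\,\mathcal Sf=\mathcal S\{(z-\hat r^2\partial)f\}$, and $\mathcal S$ is injective on continuous functions of polynomial growth. Therefore

$$
\sum_{j,q}b_{jq}(z-\hat r^2\partial)^j\partial^{l+j+q}g(\hat\alpha+z)=0.
$$

The terms with the highest power of $z$ show that this operator is nonzero. Thus $g$ satisfies a nontrivial linear differential equation with polynomial coefficients, which extends meromorphically to $\mathbb C$. Since $g$ has infinitely many poles, the leading coefficient is nonzero at one of them. At that pole, the highest derivative has a singularity that no other term can cancel. This contradiction proves the claim.

By continuity and compactness of $\Theta$, there is a fixed $p_0$ such that these sequences, restricted to $p\le p_0$, have a Gram matrix bounded below. Let $(a_p)$ be the minimum norm solution of

$$
\sum_{p\le p_0}a_p(p)_j\,G_{l+p+q}(\hat\alpha,\hat r^2)=(\mathrm i\omega)^q1(j=0),\qquad j\le K,\quad q\le2K.
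$$

Then $\sum_p|a_p|\lesssim1$. Set $M_l=\sum_pa_pM_{l,p}$.

Consider the two functions of $(\alpha,\varrho,t)$ given by

$$
\sum_pa_pG_{l+p}(\alpha,\varrho)t^p\qquad\text{and}\qquad e^{\mathrm i\omega(\alpha-\hat\alpha)-\omega^2(\varrho-\hat r^2)/2}.
$$

By construction, their derivatives agree through order $K$ at $(\hat\alpha,\hat r^2,1)$. On $\mathcal E$ we have $(1+|\omega|^2)\Delta\le1$, so their difference at $(\alpha,r^2,y^\top\beta)$ is $\lesssim\Delta^{K+1}$. Together with (A.6), this proves the lemma. ∎

We can now define the function $\hat\mu$ in (7):

$$
\hat B_k=\sum_{l\le K\wedge k}c_{kl}M_l\otimes U_{k-l},\qquad \hat F_\omega=\hat\zeta\sum_{k\le k_0}\frac{(\mathrm i\omega)^k}{\sqrt{k!}}\langle H_k,\hat B_k\rangle,\qquad \hat\mu=\operatorname{Re}\int_\Gamma\frac{\hat F_\omega\,d\omega}{2\mathrm i\sinh(\pi\omega)}.
$$

It is linear in the blinded control outcomes and does not use the treated units.

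**Lemma A.7.** Unconditionally,

$$
(E\|\hat\mu\|_X^2)^{1/2}+\sqrt n\sup_{\|h\|_X\le1}\|\langle h,\hat\mu-\mu_T\rangle_X\|_2\le C\int_0^T(1+\omega)^Ce^{-\pi\omega+\lambda\omega^2/2}\,d\omega.
$$

*Proof.* First work conditionally on preliminary estimates in $\mathcal E$. Then $|\zeta|\le C$ and $|\hat\zeta|^2\le Ce^{-|\omega|^2r^2}$ on $\Gamma$. The $M_l$ are independent of the $U_k$, so Lemmas A.5 and A.6 give $E\|\hat B_k\|^2\lesssim(r^2+\lambda)^k$. We use the Poisson moment bound

$$
\sum_k(1+k)^Cx^k/k!\le C'(1+x)^{C'}e^x\qquad(x\ge0). \tag{A.7}
$$

It yields $E\|\hat F_\omega\|_X^2\lesssim e^{\lambda|\omega|^2}$.

Next, write

$$
\hat B_k-\zeta\beta^{\otimes k}=\sum_lc_{kl}(M_l-\zeta\beta^{\otimes l})\otimes U_{k-l}-\zeta\Big(\beta^{\otimes k}-\sum_lc_{kl}\beta^{\otimes l}\otimes U_{k-l}\Big).
$$

Pair this with a symmetric tensor $A$. For the first term, condition on $U_{k-l}$ and apply Lemma A.6 with $B=A[U_{k-l}]$. Lemma A.5 bounds the norm of this $B$ and also the second term. Since $m^{K+1}\ge n$,

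$$
\|\langle A,\hat B_k-\zeta\beta^{\otimes k}\rangle\|_2\lesssim r^k(n^{-1/2}+\Delta^{K+1})\|A\|.
$$

Apply this bound to the Hermite coefficients of $h$, and sum using the Cauchy–Schwarz inequality and (A.7). The terms of (A.5) with $k>k_0$ have total squared norm at most $C\sum_{k>k_0}(C\ell^2/k)^k\le1/n$. Hence

$$
\|\langle h,\hat F_\omega-F_\omega\rangle_X\|_2\lesssim n^{-1/2}+\Delta^{K+1}.
$$

Outside $\mathcal E$, Lemmas A.5 and A.6 still give $E\|\hat F_\omega\|_X^2\le e^{C\ell^2}$, while $\|F_\omega\|_X\le C$. This event therefore contributes at most $e^{C\ell^2-c\sqrt m}\le1/n$ to either second moment. Average over the preliminary estimates, using $E\Delta^{2K+2}\le C/n$. The lemma now follows from (A.4) and Minkowski's inequality along $\Gamma$. ∎

*Proof of Proposition 2.* The function $g-g_T$ vanishes at zero. By (5), its Lipschitz constant is at most $C(1+T)e^{-\pi T}$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the imbalance (6) evaluated at the true $e$ has $L^2$ norm at most $C(1+T)e^{-\pi T}\sqrt{d/n}$. The definition of $\hat e$ then gives

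$$
\|\langle e-\hat e,\mu-\mu_T\rangle_X\|_2\le C(1+T)e^{-\pi T}\sqrt{d/n}+1/n.
$$

The first average in (7) differs from $\langle\hat e,\mu\rangle_X$ by at most $n^{-1/2}$ in $L^2$. The second differs from $\langle e-\hat e,\hat\mu\rangle_X$ by at most $C(E\|\hat\mu\|_X^2/n)^{1/2}$. Moreover,

$$
\langle\hat e,\mu\rangle_X+\langle e-\hat e,\hat\mu\rangle_X-\theta=\langle e-\hat e,\hat\mu-\mu_T\rangle_X-\langle e-\hat e,\mu-\mu_T\rangle_X.
$$

The function $\hat e$ is independent of $\hat\mu$, and $\|e-\hat e\|_X\le1$. Lemma A.7 therefore gives

$$
\sqrt n\,\|\hat\theta-\theta\|_2\le C+C\int_0^T(1+\omega)^Ce^{-\pi\omega+\lambda\omega^2/2}d\omega+C\sqrt d\,(1+T)e^{-\pi T}. \tag{A.8}
$$

The exponent in the integrand is convex, and $\lambda T^2=\ell$. The right side is thus at most $C\ell^C\max(1,\sqrt d\,e^{-\pi T})$, where

$$
T/\ell\to\{\kappa v_*/(1+3\eta)\}^{1/2}.
$$

Letting $\eta\downarrow0$ gives the stated exponent.

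If $\kappa>\kappa_*$, choose $\eta$ so that $\lim T/\ell>1/(2\pi)$. The last term of (A.8) then tends to zero. Also $\lambda T/2=\ell/(2T)\le\pi-c$, so the integrand is at most $(1+\omega)^Ce^{-c\omega}$. Hence (A.8) is bounded.

If $\kappa=0$, take $T=0$ and $\hat\mu=1/2$. The same decomposition gives the bound $C\sqrt{d/n}$ without using the pilot.

In every case, estimating the other terms of (1), with the truncated denominator, changes the bound only by a constant factor and a term $O(n^{-1/2})$. The argument for never-takers is identical. ∎

## A.3. Proof of the Result Without Blinding

*Proof of Corollary 3.* Suppose $\kappa>0$. For the lower bound, regard all $n$ controls as the pilot, and add $n$ blinded controls that receive weight zero. Every estimator is then covered by the last statement of Proposition 1, with $m=n$.

For the upper bound, keep $n'=\lfloor\eta n\rfloor$ controls blinded and use the others as the pilot. Apply Proposition 2 with $n'$ treated units and with $(1-\eta)\kappa$ in place of $\kappa$. Since $n=d^{1+o(1)}$, letting $\eta\downarrow0$ gives the exponent. If $\kappa>\kappa_*$, a small fixed $\eta$ gives the root-$n$ rate.

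For $\kappa=0$, the minimax risk is at most one and is nonincreasing in $n$. The conclusion follows by comparison with arbitrarily small positive values of $\kappa$. ∎
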